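\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\dL}{\ensuremath{\mathsf{dL}}}
\newcommand{\dGL}{\ensuremath{\mathsf{dGL}}}
\newcommand{\dLmu}{\ensuremath{\mathsf{dL}\mu}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\dual}{\mathrm{d}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Col}{\mathrm{Col}}
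\newcommand{\bSigma}{\boldsymbol{\Sigma}^1_2}

\title{Auxiliary Variables in Differential Game Logic:\\ An Independence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many auxiliary real variables are needed in differential dynamic logic, differential game logic and the differential $\mu$-calculus, with rational polynomials as terms.
In each logic, every definable property of $k\geq1$ reals is shown to be definable with $k+1$ variables and without differential equations.
For $k=1$ the auxiliary variable is necessary.
For every $k\geq 2$, whether it is necessary is independent of ZFC, provided ZFC is consistent.
It is redundant if the logic defines a Hamel basis of $\R$, and it is necessary if all sets definable in differential game logic have the Baire property.

Whether differential equations can be eliminated from all formulas in $k\geq 2$ variables without a fresh variable is likewise independent.
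No computably enumerable proof calculus whose soundness is provable in ZFC can justify either elimination for all formulas.
\end{abstract}

\section{Introduction}

Differential dynamic logic \dL{} \cite{Pla12} describes programs that change real variables by assignments and along differential equations.
Differential game logic \dGL{} \cite{Pla15} adds a second player.
The differential $\mu$-calculus \dLmu{} \cite{AP22} has the same atomic transitions, but combines them by least and greatest fixpoints.

Abou El Wafa and Platzer \cite{AP22} proved that \dGL{} and \dLmu{} are equi-expressive and that differential equations can be eliminated from both.
These reductions spend fresh variables.
The translation of fixpoints into games uses a control variable, and the axiom $\nabla$, which turns an $n$-dimensional differential equation into a greatest fixpoint, uses $3n+2$ fresh variables.
The same authors remark that coding makes the hierarchy of object variables collapse at a finite stage, which they do not identify.
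This raises the question of how far the number of fresh variables can be reduced.

This paper shows that one auxiliary variable pays for all of these reductions together.
For properties of a single real, it cannot be saved.
For properties of two or more reals, the axioms of set theory, if consistent, do not decide whether it can be saved.

Two examples illustrate this.
Let $A\subseteq\R$ be a $\Pi^1_2$ set that is not $\bSigma$.
Then
\[
x+\sqrt2\,y\in A
\]
is expressible in \dL{} with three variables.
In G\"odel's constructible universe it is expressible with $x$ and $y$ alone.
In a forcing extension it is not, even with games or fixpoints.
The second example is
\[
\dia{\{x'=1,y'=y\}\cup\{x'=-1,y'=-y\}}\,(x=0\land y\in A),
\]
which can be written with $x$ and $y$ alone.
The same two universes disagree on whether it has an equivalent in $x$ and $y$ without differential equations.

The reason is that a quantifier overwrites a variable.
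Without a spare variable, only a lower-dimensional image of the state survives a quantification.
A definable Hamel basis lets a formula reconstruct the state from a suitable linear image, up to a natural number that it can guess and check.
The Baire property has the opposite effect.
Off a small exceptional set, it makes the outcome of every quantifier and of every nontrivial differential equation Borel, so that only a game on a countable graph remains.

The paper makes three contributions.
First, one auxiliary variable and affine terms are shown to suffice in all three logics, by a computable translation that also removes differential equations (Theorem~\ref{thm:one}).
Second, for $k\geq2$ the auxiliary variable is removed by means of a definable Hamel basis (Theorem~\ref{thm:hamel}).
Third, it is shown to be necessary, outright for $k=1$ and under a Baire property hypothesis for $k\geq 2$ (Theorem~\ref{thm:lower}).
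Independence follows (Theorem~\ref{thm:indep}).
So does a lower bound that needs no hypothesis beyond ZFC: no computably enumerable calculus that ZFC proves sound can do the work of $\nabla$ without a fresh variable (Corollary~\ref{cor:provable}).

\section{Preliminaries}

This section fixes the logics and the notions of definability.
The metatheory is ZFC.

\subsection{Syntax and Semantics}

A \emph{state} assigns reals to the variables $x_1,x_2,\dots$.
\emph{Terms} $\theta$ are polynomials with rational coefficients.
\emph{Literals} $p$ are $\theta_1=\theta_2$, $\theta_1<\theta_2$ and their negations.
An \emph{atomic transition} $a$ is a deterministic assignment $x:=\theta$, a nondeterministic assignment $x:=*$, or a system of differential equations $x'=\theta\,\&\,Q$.
The last follows a solution for any duration $t\geq0$ throughout which $Q$ holds, and leaves unlisted variables unchanged.
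Here $Q$ is a first-order formula of real arithmetic, taken to be quantifier-free by Tarski's theorem.

Formulas and games of \dGL{} are given by
\[
\varphi::=p\mid\lnot\varphi\mid\varphi\lor\varphi\mid\dia{\gamma}\varphi,
\qquad
\gamma::=a\mid{?\varphi}\mid\gamma\cup\gamma\mid\gamma;\gamma\mid\gamma^*\mid\gamma^\dual .
\]
A formula denotes a set of states, with $\sem{\dia\gamma\varphi}=\sem\gamma(\sem\varphi)$.
The set $\sem a(X)$ consists of the states with an $a$-successor in $X$, and
\begin{gather*}
\sem{?\varphi}(X)=\sem\varphi\cap X,\qquad
\sem{\gamma_1\cup\gamma_2}(X)=\sem{\gamma_1}(X)\cup\sem{\gamma_2}(X),\qquad
\sem{\gamma^\dual}(X)=\sem\gamma(X^c)^c,\\
\sem{\gamma_1;\gamma_2}(X)=\sem{\gamma_1}(\sem{\gamma_2}(X)),\qquad
\sem{\gamma^*}(X)=\textstyle\bigcap\{Z: X\cup\sem\gamma(Z)\subseteq Z\}.
\end{gather*}
As in \cite{AP22}, \dL{} is the fragment without ${}^\dual$, so its tests may contain modalities.
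A \emph{program} is a game in which ${}^\dual$ occurs only inside tests.
It denotes a transition relation in the usual way.
The logic \dLmu{} consists of the closed formulas of the modal $\mu$-calculus over the literals, with modalities $\dia a$ and $[a]$.

\begin{proposition}[Equi-expressivity \cite{AP22}]\label{prop:ap}
There are computable translations from \dGL{} to equivalent \dLmu{} formulas and back.
The translation ${}^\sharp$ from \dGL{} to \dLmu{} introduces no new real variables, terms or atomic transitions.
\end{proposition}

\subsection{Definable Sets}

\begin{definition}
A formula \emph{defines} $S\subseteq\R^k$ iff it is true in exactly the states whose values at $x_1,\dots,x_k$ form a point of $S$.
It does so \emph{with $j$ auxiliary variables} iff all of its real variables, free or bound, are among $x_1,\dots,x_{k+j}$.
A formula or game is \emph{simple} iff it has no differential equations and all of its terms are affine.
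\end{definition}

Formulas in $x_1,\dots,x_k$ are evaluated on $\R^k$.
Propositional variables are not counted.

A set is \emph{lightface projective} iff it is first-order definable without parameters in $(\R,+,\cdot,<,\N)$.
The formula $\dia{(x:=x-1)^*}\,x=0$ defines $\N$, and $\dia{x:=*}$ is a quantifier.
In each of the three logics, the definable sets therefore include the lightface projective sets and are closed under first-order definitions.
Such definitions can quantify over sequences of reals, and hence over continuous curves.
In particular, every atomic transition is a lightface projective relation.

The classes $\Pi^1_1$ and $\Pi^1_2$ are the lightface ones, while $\bSigma$ allows real parameters \cite{Mos09}.
The class $\bSigma$ contains the Borel sets and is closed under countable unions and continuous images.
Diagonalizing a universal set gives a $\Pi^1_2$ set that is not $\bSigma$.
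Fix such a set $A\subseteq\R$ by a definition for which ZFC proves this.

\section{One Auxiliary Variable}\label{sec:one}

This section shows that two variables can simulate any number of variables.
Fix $\Lc\in\{\dL,\dGL\}$ and a number $m\geq2$ of available variables.

\subsection{Programming with Integer Parts}

The fractional parts of the variables hold data, and their integer parts serve as counters.
Let $I=[0,1)$ and $K=I^m\times\N$.
A \emph{configuration} $(r,n)\in K$ is identified with the point
\[
(r_1+2^n,r_2,\dots,r_m)\in\R^m .
\]
Several number arguments are stored in $n$ by computable bijections $\N^l\to\N$.

\begin{definition}
A set $R\subseteq K$ is \emph{testable} iff $R=K\cap\sem\varphi$ for a simple $\Lc$-formula $\varphi$ in $x_1,\dots,x_m$.
A relation on $K$ is \emph{programmable} iff some simple $\Lc$-program in $x_1,\dots,x_m$ has the same successors as the relation at every configuration.
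\end{definition}

Testable sets are closed under Boolean operations and under preimages by programmable relations.
Programmable relations are closed under union, composition, iteration and restriction to testable sets.

Let $b_n(s)=\lfloor2^ns\rfloor\bmod2$ be the $n$th binary digit of $s\in I$.
A relation on $I^m\times\N^l$ is \emph{arithmetical} iff it is built from computable relations on numbers and the relations $b_n(r_i)=1$ by Boolean operations and number quantifiers.
Polynomial inequalities between the arguments are examples.

\begin{lemma}[Programming]\label{lem:prog}
The following operations are programmable:
\begin{enumerate}
\item replacing $n$ by $f(n)$, for a total computable $f$,
\item permuting $r_1,\dots,r_m$,
\item \emph{guessing} $r_i$, that is, replacing it by an arbitrary element of $I$.
\end{enumerate}
Testable sets are closed under number quantifiers, and every arithmetical set is testable.
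\end{lemma}

The proof uses Minsky's two-counter machines and is in Appendix~\ref{app:proofs}.

\subsection{Simulating Arbitrary Formulas}

Fix a computable enumeration $q_0,q_1,\dots$ of $\Q$ and a computable bijection $\pi:\N^2\to\N$.
For $s\in I$ put
\[
(s)_j=\sup\{q_l: b_{2\pi(j,l)+1}(s)=1\}
\]
if this is a real number, and $(s)_j=0$ otherwise.
The odd digits of $s$ can be prescribed freely by making the even digits zero, so every sequence of reals is coded by some $s$.
The relation $q_l<(s)_j$ is arithmetical.
Let $\st(r,n)$ be the state that gives each $x_j$ the value $(r_1)_j$.

\begin{proposition}[Simulation]\label{prop:sim}
\leavevmode
\begin{enumerate}
\item For every $\Lc$-formula $\varphi$, in any number of variables, $\st^{-1}\sem\varphi$ is testable by a formula computable from $\varphi$.
\item For every $\Lc$-definable $P\subseteq\R\times\N$, the set $\{(r,n)\in K:(r_1,n)\in P\}$ is testable.
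\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar x$ list the variables of $\varphi$ and let $\bar y$ be fresh.
Replace each atomic transition $a$ by
\[
\bar y:=*;\ ?R_a(\bar x,\bar y);\ \bar x:=*;\ ?(\bar x=\bar y),
\]
where $R_a$ is a first-order definition of $a$ in $(\R,+,\cdot,<,\N)$.
The two games have the same winning region for every goal that depends only on $\bar x$, so the new formula is equivalent to $\varphi$.
With $\theta\in\N$ regarded as an atomic formula, its only transitions are nondeterministic assignments.

Define a translation ${}^\circ$ that commutes with all connectives and game operators.
An atomic formula $p$ becomes a test formula for the arithmetical set $\st^{-1}\sem p$.
The transition $x_j:=*$ becomes the program that guesses $r_2$, tests that $(r_2)_l=(r_1)_l$ for all $l\neq j$, and swaps $r_1$ with $r_2$.
A simultaneous induction shows
\[
K\cap\sem{\psi^\circ}=\st^{-1}\sem\psi
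\qquad\text{and}\qquad
K\cap Y=\st^{-1}X\ \Longrightarrow\ K\cap\sem{\gamma^\circ}(Y)=\st^{-1}\bigl(\sem\gamma(X)\bigr).
\]
The case $x_j:=*$ holds because the successors of $\kappa\in K$ under its translation lie in $K$ and are mapped by $\st$ onto the successors of $\st(\kappa)$.
Composition is immediate.
Connectives, tests, choice and dual follow because $\st^{-1}$ commutes with Boolean operations.
Repetition follows by transfinite induction on the approximants of the two least fixpoints.

For the second claim, guess $r_2$, test that $(r_2)_1=r_1$ and $(r_2)_2=n$, swap $r_1$ with $r_2$, and apply the first claim to a definition of $P$.
\end{proof}

\begin{theorem}[One auxiliary variable]\label{thm:one}
Let $k\geq1$.
In each of \dL, \dGL{} and \dLmu, every definable $S\subseteq\R^k$ is defined by a simple formula with one auxiliary variable.
This formula is computable from $k$ and a definition of $S$.
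\end{theorem}

\begin{proof}
By Proposition~\ref{prop:ap} it suffices to treat $\Lc$.
Let $\varphi$ define $S$ and take $m=k+1$.
Up to renaming the resulting formula, the argument $z$ is held in $x_2,\dots,x_m$ and $x_1$ is auxiliary.
Run
\[
x_1:=1;\ \bigl(x_1:=2x_1;\ x_2:=\tfrac{x_2}2;\dots;x_m:=\tfrac{x_m}2\bigr)^*;\
x_2:=x_2+\tfrac12;\dots;x_m:=x_m+\tfrac12
\]
and test that $x_2,\dots,x_m\in I$.
Some run passes the test.
Every such run ends in a configuration $(r,n)$ with $z_i=2^n(r_{i+1}-\frac12)$.
Now guess $r_1$, test the arithmetical condition that $(r_1)_i=2^n(r_{i+1}-\frac12)$ for $1\leq i\leq k$, and test $\st^{-1}\sem\varphi$.
The whole program has a successful run iff $z\in S$.
\end{proof}

\section{No Auxiliary Variable}

This section removes the auxiliary variable for $k\geq2$, given a definable Hamel basis.
The notions of Section~\ref{sec:one} are used with $m=k$.

\subsection{Compression}

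Initially even the integer parts of all variables are occupied.
Repeated halving frees them, but the number of halvings has to be remembered.
It can be stored in the ratio of two variables.

For $\sigma\in\{1,-1\}^k$ and $r\in I^k$ with $r_2>0$, define $\dec_\sigma(r)=z\in\R^k$ by
\begin{gather*}
n=\lfloor r_1/r_2\rfloor,\qquad y=2^n(r_1-nr_2,r_2,\dots,r_k),\\
z_2=\sigma_2(y_2-y_1-1),\qquad z_i=\sigma_i(y_i-1)\quad(i\neq2).
\end{gather*}

\begin{lemma}[Compression]\label{lem:compress}
Let $k\geq 2$ and $S\subseteq\R^k$.
If $\dec_\sigma^{-1}(S)\times\N$ is testable for every $\sigma$, then a simple $\Lc$-formula defines $S$ without auxiliary variables.
\end{lemma}

\begin{proof}
Let $C_\sigma$ be the program
\begin{align*}
&?\textstyle\bigwedge_i\sigma_ix_i\geq0;\ \ x_1:=1+\sigma_1x_1;\dots;x_k:=1+\sigma_kx_k;\ \ x_2:=x_1+x_2;\\
&\bigl(x_1:=x_1+x_2;\ x_1:=\tfrac{x_1}2;\dots;x_k:=\tfrac{x_k}2\bigr)^*;\ \ ?\textstyle\bigwedge_ix_i<1 .
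\end{align*}
Suppose $z$ passes the first test, and let $y$ be the state before the loop.
All $y_i$ are positive and $y_1<y_2$.
After $n$ rounds the state is $r=2^{-n}(y_1+ny_2,y_2,\dots,y_k)$, so the last test succeeds for large $n$.
Whenever it succeeds, $\lfloor r_1/r_2\rfloor=n$ and $\dec_\sigma(r)=z$.
Adding $1$ to $x_1$ gives the configuration $(r,0)$.
If $\chi_\sigma$ tests $\dec_\sigma^{-1}(S)\times\N$, then $\bigvee_\sigma\dia{C_\sigma;x_1:=x_1+1}\chi_\sigma$ defines $S$.
\end{proof}

For games this already settles the first projective level, with a proof in Appendix~\ref{app:proofs}.

\begin{proposition}[First level]\label{prop:first}
For $k\geq2$, every $\Pi^1_1$ subset of $\R^k$ is defined by a simple \dGL{} formula without auxiliary variables.
\end{proposition}

\subsection{Hamel Bases}

Proposition~\ref{prop:sim} can test any definable property of \emph{one} real, at the price of overwriting another.
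A Hamel basis, that is, a basis of $\R$ over $\Q$, reduces properties of $k$ reals to countably many such tests.

\begin{theorem}[No auxiliary variable]\label{thm:hamel}
Let $k\geq2$.
If one of \dL, \dGL{} and \dLmu{} defines a Hamel basis, then every subset of $\R^k$ definable in that logic is defined by a simple formula of that logic without auxiliary variables.
\end{theorem}

\begin{proof}
Again it suffices to treat $\Lc$.
The maps $\dec_\sigma$ are lightface projective.
By Lemma~\ref{lem:compress} it is therefore enough to show that $S\times\N$ is testable for every $\Lc$-definable $S\subseteq I^k$.

Let $\supp(w)$ be the finite set of basis elements at which $w\in\R$ has a nonzero coordinate.
Enumerate all finite rational matrices computably as $M_0,M_1,\dots$.
Let $\bar\beta(w)$ be the column vector listing $\supp(w)\cup\supp(1)$ in increasing order.
Put $E(w,n)=M_n\bar\beta(w)$ if this product is defined and lies in $\R^k$, and $E(w,n)=0$ otherwise.
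The function $E$ is first-order definable from the basis in $(\R,+,\cdot,<,\N)$, so it is $\Lc$-definable.

For $r\in I^k$ and $\lambda\in\N$, let $w_\lambda(r)$ be the fractional part of
\[
r_1+\lambda r_2+\dots+\lambda^{k-1}r_k .
\]
At each element of $\bigcup_i\supp(r_i)$, the coordinate of this sum is a nonzero polynomial in $\lambda$.
For large $\lambda$ none of these finitely many polynomials vanishes.
Then $\supp(r_i)\subseteq\supp(w_\lambda(r))\cup\supp(1)$ for all $i$, so $E(w_\lambda(r),n)=r$ for some $n$.
Hence $r\in S$ iff
\begin{equation}\label{eq:hamel}
\exists\lambda\,\exists n\ \Bigl(E(w_\lambda(r),n)\in S\ \land\ \bigwedge_{i=1}^k\forall l\,\bigl(q_l<r_i\leftrightarrow q_l<E(w_\lambda(r),n)_i\bigr)\Bigr).
\end{equation}

The quantifiers in \eqref{eq:hamel} range over $\N$, and $q_l<r_i$ is arithmetical.
Each remaining constituent has the form $(w_\lambda(r),\bar n)\in P$, where $P$ is $\Lc$-definable and $\bar n$ lists number arguments.
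By Lemma~\ref{lem:prog} and Proposition~\ref{prop:sim}(2), it only remains to program the replacement of $r_1$ by $w_\lambda(r)$.

For $j\geq2$ the set $r_1+r_j<1$ is testable.
Executing $x_1:=x_1+x_j$ on this set and $x_1:=x_1+x_j-1$ on its complement adds $r_j$ to $r_1$ modulo $1$ and preserves the rest of the configuration.
For each $j\geq2$, compute $\lambda^{j-1}$ into an additional number argument and repeat this step while counting that argument down to zero.
\end{proof}

\section{Lower Bounds}

This section shows that the Baire property makes the auxiliary variable necessary.
Fix $k\geq1$.
By Proposition~\ref{prop:ap} it suffices to consider \dLmu{} formulas in $x_1,\dots,x_k$.
Differential equations whose entire right-hand side is zero are assumed not to occur, since $\dia{x'=0\,\&\,Q}\psi$ can be replaced by $Q\land\psi$, and dually for boxes.
Let $\Pc$ be the countable set of polynomial maps $\R^k\to\R^k$ with rational coefficients.
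Its elements also serve as vector fields.

\subsection{Reduction to Countable Games}

Deterministic assignments reach only countably many states from a given one.
Fixpoints over them contribute little complexity, however deeply they alternate.

\begin{lemma}[Countable games]\label{lem:oracle}
For every \dLmu{} formula $\varphi$ in $x_1,\dots,x_k$ there is a finite family $\Tc$ of subsets of $\R^k$ such that:
\begin{enumerate}
\item each $T\in\Tc$ is $\sem{\dia a\psi}$ for a \dLmu{} formula $\psi$ in $x_1,\dots,x_k$ and a nondeterministic assignment or differential equation $a$ occurring in $\varphi$,
\item if $G\subseteq\R^k$ is Borel and $G\cap p^{-1}(T)$ is Borel for all $p\in\Pc$ and $T\in\Tc$, then $G\cap\sem\varphi$ is $\bSigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that no propositional variable is bound twice.
For a subformula $\chi$, obtain the closed formula $\hat\chi$ by repeatedly replacing free propositional variables with the fixpoint formulas that bind them.
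The evaluation game of $\varphi$ is a parity game on the positions $(\chi,z)$ with $z\in\R^k$, in which owners and priorities depend only on $\chi$.
The verifier has a winning strategy from $(\chi,z)$ if $z\in\sem{\hat\chi}$, and the refuter has one otherwise \cite{EJ91,BW18}.

Stop the game at every position $(\chi,z)$ where $\chi$ is $\dia a\eta$ or $[a]\eta$ and $a$ is not a deterministic assignment.
Award such a position to the verifier iff $z\in\sem{\hat\chi}$.
A winning strategy never leaves the winning region of its player, so it also wins the stopped game.
Thus the winners are unchanged.
Let $\Tc$ contain $\sem{\hat\chi}$ for each such diamond formula $\chi$, and the complement of $\sem{\hat\chi}$ for each such box formula.
This gives (1).

In the stopped game from $(\varphi,z)$ the current state is always $p(z)$, where $p\in\Pc$ is the composition of the assignments played so far.
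So the game can be played on the countable graph of pairs $(\chi,p)$, starting at $(\varphi,\mathrm{id})$.
This graph and its priorities do not depend on $z$.
Only the winners at terminal vertices do, and each is determined by a literal evaluated at $p(z)$ or by a condition $p(z)\in T$ with $T\in\Tc$.
For $z\in G$ these conditions are Borel.

Code strategies $s$ of the verifier and plays $\tau$ by elements of $\N^\N$.
The statement ``if $\tau$ is a maximal play following $s$, then the verifier wins $\tau$ for $z$'' is then Borel in $(z,s,\tau)$ for $z\in G$.
Prefixing it with $\exists s\,\forall\tau$ defines $G\cap\sem\varphi$.
\end{proof}

\subsection{Ruled Sets}

The sets $p^{-1}(T)$ can be very complicated, but each of them is monotone in some direction.

\begin{definition}
A set $W\subseteq\R^k$ is \emph{ruled by} a nonzero $v\in\Pc$ iff there is a nonzero rational polynomial $\delta$ such that $\xi(t)\in W$ implies $\xi(0)\in W$ for every integral curve $\xi:[0,t]\to\{\delta\neq0\}$ of $v$.
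\end{definition}

\begin{lemma}[Ruling]\label{lem:ruled}
If $T$ is as in Lemma~\ref{lem:oracle}(1) and $p\in\Pc$, then $p^{-1}(T)$ is ruled by some nonzero element of $\Pc$.
\end{lemma}

\begin{proof}
First consider $T$ itself.
If $a$ is $x_i:=*$, then $T$ is ruled by the $i$th unit vector, with $\delta=1$.
Otherwise $a$ is $x'=v\,\&\,Q$ with $v\neq0$, where $v$ has zero components for unlisted variables.
Let $\delta$ be the product of the nonzero polynomials $\theta_1-\theta_2$ from the literals of $Q$.
The truth value of $Q$ is constant along any integral curve $\xi$ in $\{\delta\neq0\}$.
If $\xi(t)\in T$, then $Q$ holds at $\xi(t)$ and hence along $\xi$.
Prefixing $\xi$ to the evolution that witnesses $\xi(t)\in T$ shows $\xi(0)\in T$.

Now let $T$ be ruled by $v$ with polynomial $\delta$, and let $\Delta=\det Dp$ be the Jacobian determinant.

\emph{Case $\Delta=0$.}
Take a nonzero vector in the kernel of $Dp$ over $\Q(x_1,\dots,x_k)$ and clear denominators.
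This gives a nonzero $\tilde v\in\Pc$ along whose integral curves $p$ is constant.
So $\tilde v$ rules $p^{-1}(T)$.

\emph{Case $\Delta\neq0$.}
Put $\tilde v=\Delta\cdot\operatorname{adj}(Dp)\,(v\circ p)$ and $\tilde\delta=\Delta\cdot(\delta\circ p)$, so that
\[
Dp\;\tilde v=\Delta^2\,(v\circ p).
\]
The image of $p$ has interior, so $\tilde v$ and $\tilde\delta$ are nonzero.
On $\{\tilde\delta\neq0\}$ the factor $\Delta^2$ is positive.
Up to an increasing change of time, $p$ therefore maps integral curves of $\tilde v$ in $\{\tilde\delta\neq0\}$ to integral curves of $v$ in $\{\delta\neq0\}$.
So $\tilde v$ rules $p^{-1}(T)$.
\end{proof}

\subsection{Level Sets}

A set with the Baire property is Borel off a meager set.
This alone gives no lower bound, because it applies equally to the set that is to be shown undefinable.
For ruled sets the exceptional set can be made much smaller.

\begin{definition}
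A \emph{height function} is a real analytic $h:\R^k\to\R$ with lightface projective graph such that $z\mapsto(z_1,\dots,z_{k-1},h(z))$ is a bijection of $\R^k$ with real analytic inverse.
Its \emph{levels} are the sets $H_c=h^{-1}(c)$.
A Borel set $N\subseteq\R^k$ is \emph{thin} for $h$ iff $N\cap H_c$ is meager in $H_c$ for all but countably many $c$.
\end{definition}

Dropping the last coordinate identifies each level with $\R^{k-1}$.
Thin sets are closed under countable unions.
By the Baire category theorem, the complement of a thin set meets all but countably many levels.

Write $\mathrm{BP}_j$ for the statement that every \dGL-definable subset of $\R^j$ has the Baire property, that is, differs from an open set by a meager set.
Since $\R^0$ is a point, $\mathrm{BP}_0$ is true.

\begin{lemma}[Transversality]\label{lem:thin}
Assume $\mathrm{BP}_{k-1}$ and let $h$ be a height function.
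Suppose $W\subseteq\R^k$ is \dGL-definable and ruled by $v$, and $v\cdot\nabla h$ does not vanish identically.
Then $W\setminus N$ is Borel for some thin set $N$.
\end{lemma}

\begin{proof}
Let $\delta$ witness that $v$ rules $W$.
Put $f=\delta\cdot(v\cdot\nabla h)$ and $O=\{f\neq0\}$.
In the coordinates $(u,c)=(z_1,\dots,z_{k-1},h(z))$ the function $f$ is real analytic and nonzero.
Choose $u_0$ such that $f(u_0,\cdot)$ is nonzero.
For each $c$ outside its countable zero set, $f(\cdot,c)$ is a nonzero real analytic function and so has a nowhere dense zero set.
Hence $\R^k\setminus O$ is thin.

The open set $O$ is partitioned into \emph{trajectories}, the images of the maximal integral curves of $v$ in $O$.
Along each of them $h$ is strictly monotone.
Let $O_c$ be the union of the trajectories that meet $H_c$, and let $\pi_c:O_c\to H_c$ send each point to the unique point of its trajectory in $H_c$.
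By smoothness of the flow and the implicit function theorem, $O_c$ is open and $\pi_c$ is continuous.
Thus
\begin{equation}\label{eq:holonomy}
\pi_q:H_c\cap O_q\longrightarrow H_q\cap O_c
\end{equation}
is a homeomorphism between open subsets of the two levels, with inverse $\pi_c$.
Also $O=\bigcup_{q\in\Q}O_q$.

Fix $q\in\Q$.
For $u\in H_q$ let
\[
J_q(u)=\{h(z): z\in W\cap O_q,\ \pi_q(z)=u\}.
\]
Because $W$ is ruled, $J_q(u)$ is an interval, possibly empty.
It is determined by the following countably many conditions on $u$, where $s$ ranges over $\Q$:
\begin{gather*}
J_q(u)\text{ meets }(-\infty,s),\qquad J_q(u)\text{ meets }(s,\infty),\\
J_q(u)\text{ has a least element},\qquad J_q(u)\text{ has a greatest element}.
\end{gather*}
Since $q$ is rational, $O_q$ and $\pi_q$ are lightface projective.
So each condition defines a \dGL-definable subset of $H_q\cong\R^{k-1}$.
By $\mathrm{BP}_{k-1}$ there is a meager Borel set $M_q\subseteq H_q$ off which each of these sets agrees with an open set.
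On $H_q\setminus M_q$ the infimum and supremum of $J_q(u)$ are then Borel functions of $u$ into the extended reals, and their attainment is a Borel condition.
Hence $\{(u,c): u\in H_q\setminus M_q,\ c\in J_q(u)\}$ is Borel.

Let $N=(\R^k\setminus O)\cup\bigcup_{q\in\Q}\pi_q^{-1}(M_q)$.
By \eqref{eq:holonomy}, each $\pi_q^{-1}(M_q)$ is meager in every level, so $N$ is thin.
Finally,
\[
W\setminus N=\bigcup_{q\in\Q}\{z\in O_q\setminus N: h(z)\in J_q(\pi_q(z))\}
\]
is Borel.
\end{proof}

\subsection{Inexpressibility}

It remains to choose height functions that are transversal to all rulings that can arise.
Put
\[
h_k(z)=\sum_{i=1}^k2^{(i-1)/k}z_i\quad(k\geq1),
\qquad
g_k(z)=\sum_{i=2}^ke^{-(i-1)z_1}z_i\quad(k\geq2).
\]
Both are height functions.
Let $\varphi_k$ be a \dL{} formula that defines the $\Pi^1_2$ set $h_k^{-1}(A)$.

The function $g_k$ is constant along the affine vector field $F=(1,x_2,2x_3,\dots,(k-1)x_k)$.
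By Theorem~\ref{thm:one} there is a simple \dL{} formula $\alpha$ in $x_1,x_2$ that expresses $x_2\in A$.
So
\[
\psi_k\ \equiv\ \dia{(x'=F\,\cup\,x'=-F);\ ?(x_1=0);\ x_2:=x_2+\dots+x_k}\,\alpha
\]
defines the $\Pi^1_2$ set $g_k^{-1}(A)$ without auxiliary variables.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\geq1$ and assume $\mathrm{BP}_{k-1}$.
\begin{enumerate}
\item No \dL, \dGL{} or \dLmu{} formula in $x_1,\dots,x_k$ is equivalent to $\varphi_k$.
\item If $k\geq2$, no such formula without differential equations is equivalent to $\psi_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=h_k$ in (1) and $h=g_k$ in (2).
Suppose that a \dLmu{} formula $\varphi$ of the stated kind defines $h^{-1}(A)$, and take $\Tc$ from Lemma~\ref{lem:oracle}.
The sets $W=p^{-1}(T)$ with $p\in\Pc$ and $T\in\Tc$ are \dGL-definable by Proposition~\ref{prop:ap}.
The first step is to show that each of them is empty, or is $\R^k$, or is ruled by some $v$ with $v\cdot\nabla h\not\equiv0$.

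\emph{Case (1).}
By Lemma~\ref{lem:ruled}, $W$ is ruled by a nonzero $v\in\Pc$.
The numbers $2^{(i-1)/k}$ for $1\leq i\leq k$ are linearly independent over $\Q$, because $t^k-2$ is irreducible.
So $v\cdot\nabla h_k=\sum_i2^{(i-1)/k}v_i$ is a nonzero polynomial.

\emph{Case (2).}
Here $T=\sem{\dia{x_j:=*}\psi}$ for some $j$.
Replacing the $j$th component of $p$ by $0$ does not change $W$, so assume $\det Dp=0$.
If $p$ is constant, then $W$ is empty or $\R^k$.
Otherwise take a nonzero $v\in\Pc$ with $Dp\;v=0$.
It rules $W$, and
\[
v\cdot\nabla g_k=\sum_{i=2}^ke^{-(i-1)x_1}\bigl(v_i-(i-1)x_iv_1\bigr).
\]
Suppose this vanishes identically.
The exponentials are linearly independent over the polynomials, so $v=v_1F$ with $v_1\neq0$.
Hence $Dp\;F=0$.
Write a component of $p$ as $\sum_{\nu}f_\nu(x_1)\,x_2^{\nu_2}\cdots x_k^{\nu_k}$.
Comparing coefficients gives
\[
f_\nu'+\Bigl(\sum_{i=2}^k(i-1)\nu_i\Bigr)f_\nu=0\qquad\text{for all }\nu .
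\]
Since the $f_\nu$ are polynomials, $f_\nu=0$ for $\nu\neq0$ and $f_0$ is constant.
So $p$ is constant, a contradiction.

In both cases Lemma~\ref{lem:thin} now shows that each of the countably many sets $W$ is Borel off a thin set.
Let $G$ be the complement of the union of these thin sets.
Then $G$ and all $G\cap W$ are Borel, so $G\cap h^{-1}(A)$ is $\bSigma$ by Lemma~\ref{lem:oracle}.
Its continuous image $A\cap h(G)$ is therefore $\bSigma$.
But $h(G)$ omits only countably many reals.
So $A$ is $\bSigma$, contrary to its choice.
\end{proof}

By Proposition~\ref{prop:first}, for games and $k\geq2$ the witnesses cannot be lowered from $\Pi^1_2$ to $\Pi^1_1$ or its complements.
For $k=1$ the hypothesis is true, which locates the collapse of the variable hierarchy.

\begin{corollary}\label{cor:two}
In each of \dL, \dGL{} and \dLmu, two variables suffice to define every definable subset of $\R$, and one variable does not.
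\end{corollary}

\section{Independence}

This section realizes the hypotheses of Theorems~\ref{thm:hamel} and~\ref{thm:lower} in models of set theory.
Write $L$ for the constructible universe.
The next lemma is a standard instance of Solovay's method \cite{Sol70}, and its proof is recalled in Appendix~\ref{app:proofs}.

\begin{lemma}[Collapse]\label{lem:collapse}
If $\Gc$ is generic over $L$ for the collapse $\Col(\omega,\omega_1^L)$, then $L[\Gc]$ satisfies $\mathrm{BP}_j$ for all $j$.
\end{lemma}

When \dLmu{} is considered below, $\varphi_k$ and $\psi_k$ stand for their translations by ${}^\sharp$.

\begin{theorem}[Independence]\label{thm:indep}
Suppose ZFC is consistent.
For every $k\geq2$ and each of \dL, \dGL{} and \dLmu, neither of the following statements about that logic can be proved or refuted in ZFC.
\begin{enumerate}
\item Every definable subset of $\R^k$ is definable without auxiliary variables.
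\item Every formula in $x_1,\dots,x_k$ is equivalent to a formula in $x_1,\dots,x_k$ without differential equations.
\end{enumerate}
The same is true of the single instance $\varphi_k$ of (1) and the single instance $\psi_k$ of (2).
\end{theorem}

\begin{proof}
In $L$ the reals have a lightface projective well-order $\prec$ \cite[Ch.~25]{Jec03}.
The reals that are not in the rational span of their $\prec$-predecessors form a lightface projective Hamel basis.
By Theorem~\ref{thm:hamel}, both statements hold in $L$.
By Lemma~\ref{lem:collapse} and Theorem~\ref{thm:lower}, both instances fail in $L[\Gc]$.
\end{proof}

Large cardinals decide the question.
All definable sets belong to $L(\R)$, since their fixpoint iterations can be carried out there.
Given a supercompact cardinal, every set of reals in $L(\R)$ has the Baire property \cite{SW90}, so the auxiliary variable is then necessary for every $k$.

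The reductions of \cite{AP22} are equivalences derived in a proof calculus.
For derivable equivalences, the lower bound needs no additional hypothesis.

\begin{corollary}[No provable elimination]\label{cor:provable}
Let $\vdash$ be a computably enumerable proof calculus for \dL, \dGL{} or \dLmu{} whose soundness is provable in ZFC.
Then ZFC proves the following.
\begin{enumerate}
\item For $k\geq1$, no formula $\chi$ in $x_1,\dots,x_k$ satisfies $\vdash\varphi_k\leftrightarrow\chi$.
\item For $k\geq2$, no formula $\chi$ in $x_1,\dots,x_k$ without differential equations satisfies $\vdash\psi_k\leftrightarrow\chi$.
\end{enumerate}
\end{corollary}

\begin{proof}
A derivation is a finite object.
If it exists, it exists in $L$ and remains a derivation in every forcing extension.
By soundness, $\Col(\omega,\omega_1^L)$ then forces over $L$ that the derived equivalence is valid.
By Lemma~\ref{lem:collapse} and Theorem~\ref{thm:lower}, it also forces the opposite.
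\end{proof}

In $L$, the eliminations of Theorem~\ref{thm:hamel} for $\varphi_k$ and $\psi_k$ are thus valid but not derivable in any such calculus.

\section{Related Work}

The closest work is that of Abou El Wafa and Platzer \cite{AP22}, continued in \cite{AP25}, which supplies Proposition~\ref{prop:ap} and the elimination of differential equations from games.
For \dL{} the elimination is due to Platzer \cite{Pla12}.
Auxiliary variables are known to strengthen proofs by differential invariants \cite{Pla12b}, which concerns particular proof rules rather than definability.
The strictness theorem of Berwanger, Gr\"adel and Lenzi \cite{BGL07} counts propositional variables, which are unrestricted here.

Theorem~\ref{thm:one} combines classical ideas.
These are two-counter machines \cite{Min61}, computation by piecewise affine maps of the plane \cite{KCG94}, and the use of pairing to bound the number of variables \cite{TG87}.

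The set-theoretic background is Ulam's problem on the $\sigma$-algebra generated by rectangles.
Under the continuum hypothesis this $\sigma$-algebra contains every plane set \cite{Kun68,Rao69}.
Formula~\eqref{eq:hamel} borrows from that argument the idea of guessing an index and comparing rational cuts.
It uses countably many linear projections in place of the continuum hypothesis, as Davies did to cover the plane by curves \cite{Dav63}.
Arguments with finite supports in a Hamel basis go back at least to Erd\H{o}s and Kakutani \cite{EK43}.
Definable Hamel bases are compatible with the failure of the continuum hypothesis \cite{Sch20}.

In the negative direction, Mansfield \cite{Man70} and Rao \cite{Rao70} showed that a universal analytic set is not generated by rectangles with measurable sides.
Theorem~\ref{thm:lower} follows them in playing regularity against a universal set, but it has to handle all rational polynomial images, flows and alternating fixpoints.
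T\"ornquist and Weiss \cite{TW09} proved that all $\Sigma^1_2$ functions of two reals have $\Sigma^1_2$ representations as pointwise finite sums of rectangular functions iff every real is constructible.
These works do not consider program logics.

\section{Conclusion}

One auxiliary variable was shown to suffice for all definable properties in \dL, \dGL{} and \dLmu, even without differential equations.
It is necessary for properties of one real.
For two or more reals its necessity is independent of ZFC, if ZFC is consistent, and no computably enumerable calculus that ZFC proves sound can always remove it.
The two hypotheses used here are only shown to be sufficient.
It remains open whether redundancy of the auxiliary variable implies a definable Hamel basis, and whether the answer can differ between two values of $k\geq2$.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
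(1) By Minsky's theorem \cite{Min61}, there is a two-counter machine that, started on $(2^n,0)$, halts on $(2^{f(n)},0)$.
The paths through its control graph from start to halt are described by a regular expression over its instructions.
In this expression, replace increment, decrement and zero test of counter $i$ by
\[
x_i:=x_i+1,\qquad ?(x_i\geq1);\,x_i:=x_i-1,\qquad ?(x_i<1).
\]
The resulting program runs the machine on the integer parts and preserves the fractional parts.

(2) For $i<j$, the program $x_i:=x_i+x_j;\ x_j:=x_i-x_j;\ x_i:=x_i-x_j$ swaps two variables.
If $i=1$, return the integer part to $x_1$ afterwards by
\[
\bigl(?(x_j\geq1);\ x_j:=x_j-1;\ x_1:=x_1+1\bigr)^*;\ ?(x_j<1).
\]

(3) For $i=2$ use $x_2:=*;\ ?(0\leq x_2<1)$.
The other cases follow by (2).

An existential number quantifier is handled by applying $\bar n\mapsto(\bar n,0)$ and then iterating $(\bar n,j)\mapsto(\bar n,j+1)$.
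Universal quantifiers follow by complementation.
The formula $x_1<2$ tests $n=0$, so (1) makes all computable relations testable.
Finally, $b_n(r_2)=1$ is tested by
\[
\bigl\langle(x_1:=\tfrac{x_1}2;\ x_2:=2x_2)^*;\ ?(1\leq x_1<2);\ (x_2:=x_2-2)^*\bigr\rangle\ (1\leq x_2<2).
\]
Indeed, $2^n\leq x_1<2^{n+1}$ holds initially, so the test forces exactly $n$ rounds of the first loop.
The remainder can succeed iff $\lfloor2^nr_2\rfloor$ is odd.
Other real and number arguments are handled by (1) and (2).
All of these constructions are effective.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Preimages of $\Pi^1_1$ sets under the arithmetically defined maps $\dec_\sigma$ are $\Pi^1_1$.
By Lemma~\ref{lem:compress} it suffices to test $S\times\N$ for a $\Pi^1_1$ set $S\subseteq I^k$.
Kleene's normal form \cite{Mos09} gives an arithmetical $R$ such that $r\in S$ iff every $f\in\N^\N$ has a finite initial segment $s$ with $(r,s)\in R$.
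Here finite sequences are coded by numbers.

Let $\rho$ test $R$.
By Lemma~\ref{lem:prog}, there is a simple program $\beta$ that appends an arbitrary number to $s$, by appending $0$ and repeatedly increasing the last entry.
On $K$, the formula $\dia{(\beta^\dual)^*}\rho$ defines the least set that contains $R$ and contains $(r,s)$ whenever it contains all one-step extensions of $(r,s)$.
This set contains $r$ paired with the empty sequence iff every $f$ has an initial segment $s$ with $(r,s)\in R$.
Resetting the number argument to the empty sequence first gives the required formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collapse}]
Work in $L[\Gc]$ and let $S\subseteq\R^j$ be \dGL-definable, with $j\geq1$.
Then $S=\{z:\Phi(z)\}$ for a formula $\Phi$ of set theory whose only parameter is the natural number coding a definition of $S$.
There are $\omega_1^L$ dense open subsets of $\R^j$ coded in $L$, and this ordinal is now countable.
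So the points that are Cohen generic over $L$ form a comeager set.

Let $z$ be such a point.
The factor property of the collapse \cite[Ch.~26]{Jec03} states that either $L[z]=L[\Gc]$ or $L[\Gc]$ is a $\Col(\omega,\omega_1^L)$-generic extension of $L[z]$.
The first alternative fails because Cohen forcing preserves $\omega_1^L$.
The collapse is homogeneous, so $z\in S$ iff $L[z]$ satisfies that the collapse forces $\Phi(z)$.

Let $U$ be the union of the open rational boxes which, as Cohen conditions over $L$, force this statement about the generic point.
By the forcing theorem, $z\in S$ iff $z\in U$.
Thus $S$ agrees with the open set $U$ on a comeager set.
\end{proof}

\end{document}
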